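# No Prior Can Replace the Posterior Correction: Sharp Limits to Bayesian Debiasing in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior for sparse regression can be post-processed so that every coefficient receives an efficient and asymptotically valid interval. We show that no prior chosen independently of the data can do the same. Consider a known Gaussian design distribution, $n$ observations and $J$ coefficients of interest, with $J/n\to\kappa$. For an arbitrary prior whose $J$ marginal posteriors are asymptotically normal with variance $v/n$, credible intervals with critical value $z$ have worst-case coverage at most $2\Phi(z\sqrt{v(1-\kappa)_+})-1$, even if at most one coefficient is nonzero. Valid Bernstein–von Mises inference is therefore possible if and only if $\kappa<1$. The smallest attainable variance is $1/(1-\kappa)$ times the efficient one, and a posterior that attains it must be centered at least squares. When the number of covariates is much larger than $n$, we obtain impossibility results that do not assume normality.

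## 1 Introduction

One attraction of Bayesian regression is that a single posterior supplies an interval for every coefficient. In high dimensions the shrinkage built into the prior biases these intervals, and the literature offers two remedies.

The first changes the prior. Yang (2019) obtains a Bernstein–von Mises (BvM) theorem for one prespecified coefficient. Castillo, L'Huillier, Ray and Travis (2024) extend this to a prespecified block whose size may grow but is $o(n)$.

The second corrects the posterior after it has been computed. Building on Zhang and Zhang (2014), van de Geer et al. (2014) and Yiu et al. (2025), Chen, Fang and Liu (2025, henceforth CFL) add a randomly weighted one-step correction to each draw. The corrected law satisfies an efficient BvM theorem for each of the $p$ coefficients, even when $p\gg n$. As CFL point out, this law need not be a posterior, so it does not inherit the decision-theoretic optimality of Bayes' rule.

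This raises the question of whether a better prior could make the correction unnecessary. No information bound stands in the way, since the corrected law exists. In the Gaussian sequence model, the flat prior already gives exact intervals for all coordinates.

We show that in regression the answer is no, and we compute the loss exactly. Theorem 3.1 is an efficiency bound and a convolution theorem for posteriors. If a posterior delivers valid Gaussian inference for $J\approx\kappa n$ coefficients, then $\kappa<1$, and its center behaves as least squares on those $J$ regressors plus independent noise. Thus a prior can match the corrected law if and only if $J=o(n)$, however sparse the truth.

Theorems 3.2 and 3.3 drop normality when $p\gg n$. A posterior whose average squared error per coordinate vanishes is asymptotically unaffected by a typical coefficient of size $n^{-1/2}$. For $p\ge n^{3/2}$, valid credible intervals at all levels rule out sup-norm contraction at any rate $n^{-1/4-\epsilon}$.

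The prior in these results need not be proper, log-concave, exchangeable or of product form. Earlier negative results on marginal intervals concern particular priors, such as the horseshoe (van der Pas, Szabó and van der Vaart, 2017). Sáenz and Sur (2026) identify posterior marginals for $p\asymp n$ under i.i.d. strongly log-concave priors. Closest in spirit are Robins and Ritov (1997) and Ritov et al. (2014). Their sampling example is repaired by letting the prior depend on the known sampling law, which we allow from the outset. Their white noise example concerns point estimation of all bounded linear functionals. We know of no earlier coverage bound for regression coefficients that applies to every prior.

The factor $1-\kappa$ is familiar from unpenalized M-estimation (Donoho and Montanari, 2016) and from degrees-of-freedom adjustments for convex penalties (Bellec and Zhang, 2022, 2023). Like the latter, we use Gaussian integration by parts. We replace convexity of the penalty by a device from spin glass theory, in which fluctuations are bounded by integrating the second derivative of a log-normalizer along a path (Panchenko, 2013). The last step follows Hájek (1970).

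Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

## 2 Corrected Laws and Genuine Posteriors

Consider the model
$$Y=X\beta_0+\varepsilon, \tag{1}$$
where the entries of the $n\times p$ matrix $X$ and of $\varepsilon\in\mathbf R^n$ are independent $N(0,1)$. Write $x_j$ for the $j$th column, $Z=(X,Y)$ for the data, and $P_{\beta_0}$ for its law. In particular, $P_0$ refers to $\beta_0=0$. Model (1) is the simplest instance of the benchmark specification of CFL, so an impossibility result here extends to any class that contains it.

Given a posterior draw $\beta$, rows $X_i$, Bayesian bootstrap weights $W_{ni}$ and an estimated precision matrix $\hat\Theta_n$, CFL form
$$\tilde\beta=\beta+\hat\Theta_n\sum_{i=1}^nW_{ni}X_i(Y_i-X_i^\top\beta).$$
Suppose $p$ is polynomial in $n$, $\|\beta_0\|_0\log p=o(\sqrt n)$, and the prior is their spike-and-slab prior. By their Theorem 4.1, Corollary 4.1 and Proposition 4.1, each $\tilde\beta_j$ is conditionally asymptotically normal with variance $1/n$, and its quantile intervals have asymptotically correct coverage.

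We compare this benchmark with the following class. A *prior* is any nonrandom $\sigma$-finite measure $\mu_n$ for $(\beta,\tau)\in\mathbf R^p\times(0,\bar\tau]$ such that
$$\Pi(d\beta,d\tau\mid Z)\propto\tau^{n/2}\exp\{-\tau\|Y-X\beta\|^2/2\}\,\mu_n(d\beta,d\tau) \tag{2}$$
is almost surely normalizable. Here $\tau$ is the error precision, $\bar\tau$ is an arbitrary fixed constant, and $\|\cdot\|$ is the Euclidean norm. The class includes known variance and tempered likelihoods. By truncation, it also accommodates priors whose posterior mass on $\{\tau>\bar\tau\}$ vanishes at the parameter values considered.

The first $J\le p$ coefficients are the *targets*. Let $\mathcal C_{n,j}(\alpha)$ be the interval between the $\alpha/2$ and $1-\alpha/2$ posterior quantiles of $\beta_j$, and define
$$\mathrm{cov}_n(\alpha,J,T)=\inf_{j\le J,\ |t|\le T}P_{te_j}\big(t\in\mathcal C_{n,j}(\alpha)\big).$$
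The intervals are *honest at level* $1-\alpha$ if $\liminf_n\mathrm{cov}_n(\alpha,J,T_n)\ge1-\alpha$ for some $T_n$ with $\sqrt nT_n\to\infty$. This asks for coverage only at small vectors with at most one nonzero entry.

## 3 Main Theoretical Results

Let $z=\Phi^{-1}(1-\alpha/2)$ and let $d_{BL}$ be the bounded Lipschitz distance. For $J<n$, let $\hat\beta^{LS}$ be the least squares coefficient of $Y$ on $X_J=(x_1,\dots,x_J)$.

### 3.1 An Efficiency Bound for Posteriors

**Assumption 3.1** (Gaussian marginals). There are $v\in(0,\infty)$ and statistics $\hat\beta_{n,j}$ such that, under $P_0$ and for every sequence $j=j_n\le J$,
$$\sqrt n\hat\beta_{n,j}=O_P(1),\qquad d_{BL}\big(\mathcal L_\Pi(\sqrt n(\beta_j-\hat\beta_{n,j})\mid Z),\,N(0,v)\big)=o_P(1).$$

The assumption involves only one-dimensional marginals at one parameter value. It requires no expansion of the center and no contraction of the full posterior.

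**Theorem 3.1.** *Let $J/n\to\kappa\in(0,\infty]$, and consider any sequence of priors satisfying Assumption 3.1.*

*(i) For every $\alpha\in(0,1)$ and every $T_n$ with $\sqrt nT_n\to\infty$,*
$$\limsup_{n\to\infty}\mathrm{cov}_n(\alpha,J,T_n)\le2\Phi\big(z\sqrt{v(1-\kappa)_+}\big)-1. \tag{3}$$

*In (ii) and (iii), let $\kappa<1$, let $Z\sim P_0$, and let $j$ be uniform on $\{1,\dots,J\}$ independently of $Z$.*

*(ii) If the intervals are honest at every level, then each subsequential weak limit of $\sqrt n(\hat\beta^{LS}_j,\ \hat\beta_{n,j}-\hat\beta^{LS}_j)$ has independent components, the first being $N(0,1/(1-\kappa))$.*

*(iii) If $v=1/(1-\kappa)$ and the intervals are honest at one level, then $\sqrt n(\hat\beta_{n,j}-\hat\beta^{LS}_j)=o_P(1)$.*

For $\kappa\ge1$, the worst-case coverage tends to zero. For $\kappa=1/2$, a nominal 95% credible interval as short as the corrected interval has worst-case coverage at most 83.5%.

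The bound (3) is attained for every $v$ and $\kappa<1$. Take a flat prior on the targets, set the other coefficients to zero, and fix $\tau=1/\{v(1-\kappa)\}$. The optimal variance also remains attainable when the other coefficients are unknown.

**Proposition 3.1.** *Let $J/n\to\kappa\in[0,1)$ and $\tau=1$. Give the targets a flat prior, and give the remaining coefficients $\theta$ an independent prior $\pi_n$. Suppose that, in model (1) with $n-J$ observations and only the remaining regressors, a posterior draw under $\pi_n$ satisfies $\|\theta-\theta_0\|=o_P(1)$. Let $\hat\beta_{n,j}$ be the posterior median. Then, for arbitrary values of the targets and every $j\le J$,*
$$d_{BL}\Big(\mathcal L_\Pi(\sqrt n(\beta_j-\hat\beta_{n,j})\mid Z),\,N\big(0,\tfrac1{1-\kappa}\big)\Big)=o_P(1),\qquad\sqrt n(\hat\beta_{n,j}-\beta_{0,j})\Rightarrow N\big(0,\tfrac1{1-\kappa}\big).$$

A spike-and-slab $\pi_n$ meets the consistency condition at sparse $\theta_0$; see Castillo, Schmidt-Hieber and van der Vaart (2015, Theorem 2) and the proof of CFL's Proposition 4.1. With that choice, the prior is the improper prior of Castillo et al. (2024). Combining the two results gives the following.

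**Corollary 3.1.** *Let $J/n\to\kappa\in[0,\infty]$. Priors with Gaussian marginals and honest intervals exist if and only if $\kappa<1$. For $0<\kappa<1$, the smallest possible $v$ is $1/(1-\kappa)$. The value $v=1$ of the corrected law is attainable if and only if $\kappa=0$.*

For a sense of scale, the two applications of CFL have $p/n=61/90$ and $297/576$. In model (1) with $J=p$, these ratios force honest Gaussian credible intervals to be about 76% and 44% longer than corrected intervals.

### 3.2 Beyond Gaussian Marginals

We now take $J=p\gg n$ and allow marginals of any shape.

**Assumption 3.2** (Contraction). For a sequence $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$:

(i) $E_0\Pi(\|\beta\|^2>p\delta_n^2\mid Z)\to0$;

(ii) $\sup_{j\le p,\,|t|\le3\delta_n}E_{te_j}\Pi(|\beta_j-t|>\delta_n\mid Z)\to0$.

Part (i) holds for some $\delta_n$ as soon as $\|\beta\|^2/p\to0$ in posterior probability under $P_0$. Both parts follow from sup-norm contraction at rate $\delta_n$, uniformly over these one-sparse vectors.

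**Theorem 3.2.** *Let $p/n\to\infty$ and let Assumption 3.2(i) hold. Fix $h\in\mathbf R$. For each $j$ there is a coupling of $Z\sim P_0$ and $Z^{(j)}\sim P_{he_j/\sqrt n}$ such that*
$$\frac1p\sum_{j=1}^pE\big\|\Pi(\cdot\mid Z^{(j)})-\Pi(\cdot\mid Z)\big\|_{TV}\to0.$$
*Consequently, let $\mathcal S_{n,j}$ be any sets with $\Pi(\beta_j\in\mathcal S_{n,j}\mid Z)\ge1-\alpha>1/2$ and $\max_jP_0(\operatorname{diam}\mathcal S_{n,j}>K/\sqrt n)\to0$ for some $K$. Their worst-case coverage over $\{te_j:j\le p,\,|t|\le T_n\}$ tends to zero whenever $\sqrt nT_n\to\infty$.*

The first conclusion concerns the entire posterior, so it applies to posterior expected loss in every decision problem with bounded loss. The next result shows that giving up a logarithmic factor does not restore coverage.

**Theorem 3.3.** *Let Assumption 3.2 hold, and put $\lambda_n=n\delta_n/\sqrt p+\sqrt n\,\delta_n^2$. If $\sqrt n\,\delta_n\lambda_n^k\to0$ for an integer $k\ge1$, then for every $\alpha\in(0,1)$,*
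$$\limsup_{n\to\infty}\mathrm{cov}_n(\alpha,p,\delta_n)\le1-1/k.$$

Two cases are of particular interest.

- Suppose $n\log^2p=o(p)$ and $\log^3p=o(n)$. Taking $k=1$, every posterior that contracts at the minimax sup-norm rate $\sqrt{\log p/n}$ has worst-case coverage tending to zero.
- Taking $k$ large, uniform coverage at all levels over one-sparse vectors is incompatible with contraction at rate $n^{-\epsilon}\min\{\sqrt p/n,\ n^{-1/4}\}$, for any $\epsilon>0$. For $p\ge n^2$, the choice $k=19$ shows that valid 95% intervals already exclude the rate $n^{-0.26}$.

### 3.3 Additional Discussions

The origin plays no special role. Subtracting $X\beta_*$ from $Y$ and translating the prior moves every statement to an arbitrary point $\beta_*$.

Linear changes of the regressors are equally harmless. Suppose the rows are $N(0,\Theta_0^{-1})$ and the target block of $\Theta_0$ is diagonal. Then such a change produces model (1) with targets $\beta_j/\sqrt{\Theta_{0,jj}}$, and Theorem 3.1 applies with alternatives proportional to $\Theta_0e_j$. For the tridiagonal design in the simulations of CFL, one may take every second coefficient as a target.

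Priors that depend on the *realized* design, directly or through an unknown design law, lie outside (2). This includes the proper prior of Yang (2019) and the reparametrizations of Hahn et al. (2018) and DiTraglia and Liu (2025).

Some restriction of this kind is necessary, because such a prior can conceal a frequentist procedure. Let $p/n\to\infty$ and $\tau=1$. Draw $m\in\mathbf R^n$ from Lebesgue measure, and draw a uniformly random set $S$ of $n$ indices. Outside $S$, let $\beta$ be the debiased LASSO computed from $(X,m)$. On $S$, solve $X\beta=m$. Under the posterior, $S$ is still uniform and $m=Y+\varepsilon'$ with $\varepsilon'\sim N(0,I_n)$. Since $P(j\in S)\to0$, Theorem 2.4 of van de Geer et al. (2014) gives
$$\sqrt n(\beta_j-\beta_{0,j})=x_j^\top(\varepsilon+\varepsilon')/\sqrt n+o_P(1)$$
at sparse $\beta_0$, which is an efficient marginal BvM theorem.

## 4 Conclusion & Extensions

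Posterior correction achieves something that no data-independent prior can. Each coefficient debiased through the prior consumes one of the $n$ degrees of freedom in the sample. The cost is negligible for $o(n)$ targets, equals a variance factor $1/(1-\kappa)$ for $\kappa n$ targets, and becomes prohibitive at $n$ targets.

Two questions remain open. We do not know whether the exponent $1/4$ implied by Theorem 3.3 is sharp. We also have not determined the constant in (3) when the target block of the precision matrix is not diagonal.

## Appendix A: Proofs of Main Results

A posterior draw is $\omega=(\beta,\tau)$, and a prime marks a second, conditionally independent draw. Posterior means are written $\langle\cdot\rangle$. Unless stated otherwise, $E$, $O_P$ and $o_P$ refer to the joint law of $Z\sim P_0$, the draws, and an independent index $j$ that is uniform on the targets. Set
$$H=-\tfrac\tau2\|Y-X\beta\|^2,\qquad r=\tau(Y-X\beta).$$

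For $J<n$, let $Q$ project onto the orthogonal complement of the target columns, and let $Q_j$ be the same projection with $x_j$ omitted. Define
$$u=\sqrt n\beta_j,\quad s=s_j=\frac{x_j^\top r}{\sqrt n},\quad L=\frac{\|r\|}{\sqrt n},\quad A=\frac{Y^\top r}n,\quad B=\frac{Y^\top Qr}n,$$
$$g=\frac{x_j^\top Y}{\sqrt n},\qquad\gamma=\frac{x_j^\top Q_jY}{\sqrt n},\qquad w_j=\sqrt n\hat\beta^{LS}_j=\frac{n\gamma}{\|Q_jx_j\|^2}.$$
Let $a_n$ and $b_n$ be posterior medians of $A$ and $B$. They do not depend on $j$. Let $M_n$ be the posterior law of $(u,s,L,\tau)$ on $\mathbf R^3\times[0,\bar\tau]$.

Since $(I-Q)Y=X_J\hat\beta^{LS}$,
$$A-B=\frac1n\sum_{j\le J}w_js_j. \tag{A.1}$$
The proof evaluates the right side of (A.1) by perturbing the data one column at a time. When $J/n\to\kappa\in(0,1)$, standard Gaussian bounds show that
$$\mathcal G_n=\Big\{\|X_J\|_{op}\le3\sqrt n,\ \|Y\|^2\le2n,\ \min_{j\le J}\|Q_jx_j\|^2\ge(1-\kappa)n/2\Big\}$$
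has probability tending to one.

**Proof of Theorem 3.1.** If $\kappa\ge1$, apply (i) to the first $\lfloor\kappa'n\rfloor$ targets and let $\kappa'\uparrow1$. We may therefore assume $0<\kappa<1$.

*Step 1: passage to the limit.* By Lemma B.2, every subsequence has a further subsequence along which
$$(a_n,b_n,g,\gamma,M_n)\Rightarrow(a,b,g,\gamma,M),$$
where $M$ is a random probability measure. It suffices to argue along such a subsequence. In the limit, $g\sim N(0,1)$, $\gamma\sim N(0,1-\kappa)$, and $w_j$ converges jointly to $w=\gamma/(1-\kappa)$. By Assumption 3.1, the $u$-marginal of $M$ is $N(c,v)$, where $c=c(M)$ is the joint limit of $\sqrt n\hat\beta_{n,j}$.

Define two operations on $M$:

- $\mathsf D_h$ reweights by $e^{-hs-\tau h^2/2}$, normalizes, and then replaces $s$ by $s+\tau h$.
- $\mathsf E_x$ reweights by $e^{xu}$, normalizes, and then replaces $s$ by $s+x$.

Note that $c(\mathsf E_xM)=c+xv$. By Lemma B.3, $s$ has all exponential moments under $M$ almost surely, and for nonnegative measurable $\Psi$,
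$$E\big[\Psi(a,b,M)e^{hg-h^2/2}\big]=E\Psi(a,b,\mathsf D_hM)=E\Psi(a,b,\mathsf E_{ha}M), \tag{A.2}$$
$$E\big[\Psi(a,b,w,M)e^{h\gamma-h^2(1-\kappa)/2}\big]=E\Psi(a,b,w+h,\mathsf E_{hb}M). \tag{A.3}$$

Let $\chi=\chi(a,b)$ be continuous with compact support. For $K\le\infty$, put
$$f_K=\min(1,K/L),\qquad s^K=f_Ks,\qquad\Gamma_K=\mathrm{Cov}_M(u,s^K).$$
The map $r\mapsto f_Kr$ is the projection onto a ball, so it is 1-Lipschitz. On $\mathcal G_n$, the averages over $j$ of $(s^K)^2$ and of $(s^K-s^{K\prime})^2$ are thus at most $9nK^2/J$ and $9\|r-r'\|^2/J$. Lemma B.2(iii) and Fatou's lemma give
$$E\,M\big((s^K)^2\big)<\infty\quad(K<\infty),\qquad\sup_{K\le\infty}E\big[\chi^2\,\mathrm{Var}_M(s^K)\big]<\infty. \tag{A.4}$$
Hence $\chi\Gamma_K$ is bounded in $L^2$. By dominated convergence under $M$, it converges to $\chi\Gamma_\infty$ almost surely, and therefore in $L^1$.

*Step 2: perturbing the outcome.* We have $\frac d{dt}c(\mathsf D_tM)=-\Gamma_\infty(\mathsf D_tM)$. Let $\phi$ be bounded with a bounded continuous derivative $\dot\phi$. By (A.2) and Fubini's theorem,
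$$E\big[\chi\{\phi(c+hav)-\phi(c)\}\big]=-\int_0^hE\big[\chi\dot\phi(c)\Gamma_\infty e^{tg-t^2/2}\big]dt.$$
Differentiate at $h=0$, and then let $\dot\phi\to1$ boundedly. This gives
$$E[\chi\Gamma_\infty]=-E[\chi av]. \tag{A.5}$$

*Step 3: perturbing a regressor.* Fix $K<\infty$ and apply (A.3) to $\Psi=\chi M(s^K)$, which is integrable by (A.4):
$$E\big[\chi M(s^K)e^{h\gamma-h^2(1-\kappa)/2}\big]=E\Big[\chi M\Big((s^K+hbf_K)\,e^{hb(u-c)-h^2b^2v/2}\Big)\Big].$$
We may differentiate under the expectations, because of (A.4), the Gaussian tails of $\gamma$ and $u-c$, and the boundedness of $b$ on the support of $\chi$. At $h=0$,
$$E[\chi\gamma M(s^K)]=E\big[\chi b\{M(f_K)+\Gamma_K\}\big]. \tag{A.6}$$

*Step 4: summing over targets.* Multiplying (A.1) by $1_{\mathcal G_n}\chi(a_n,b_n)f_K$, which does not depend on $j$, yields
$$E\big[1_{\mathcal G_n}\chi(a_n,b_n)f_K(A-B)\big]=\frac JnE\big[1_{\mathcal G_n}\chi(a_n,b_n)w_js^K\big].$$
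The left integrand is bounded. The right one is uniformly integrable, since on $\mathcal G_n$ the variable $s^K$ is bounded in $L^2$ and $w_j$ is bounded in every $L^q$. Passing to the limit with Lemma B.2(ii),
$$E[\chi(a-b)M(f_K)]=\frac\kappa{1-\kappa}E[\chi\gamma M(s^K)].$$
Insert (A.6), let $K\to\infty$, and use (A.5) with $\chi b$ in place of $\chi$. Since $\chi$ is arbitrary,
$$(1-\kappa)(a-b)=\kappa\,b\,(1-av)\quad\text{almost surely}. \tag{A.7}$$

*Step 5: convolution and coverage.* Let $\mathcal U=\{av=1\}$. On $\mathcal U$, (A.7) gives $bv=1$. The transformation on the right of (A.3) then adds $h$ to both $c$ and $w$. Thus, for all $h$ and bounded measurable $\phi$,
$$E\big[1_{\mathcal U}\phi(c-w)e^{h\gamma-h^2(1-\kappa)/2}\big]=E[1_{\mathcal U}\phi(c-w)].$$
By uniqueness of Laplace transforms, conditionally on $\mathcal U$ the variable $w$ is $N(0,1/(1-\kappa))$ and independent of $c-w$.

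By Lemma B.3 and (A.2), under $P_{he_j/\sqrt n}$ the endpoints of $\sqrt n\,\mathcal C_{n,j}(\alpha)$ converge in law to $c+hav\mp z\sqrt v$. The worst-case coverage is at most the average over $j$. Hence, for each fixed $h$,
$$\limsup_n\mathrm{cov}_n(\alpha,J,T_n)\le P\big(|c+h(av-1)|\le z\sqrt v\big).$$
As $h\to\infty$, the right side tends to
$$P(\mathcal U,\ |c|\le z\sqrt v)=E[1_{\mathcal U}\psi(c-w)],\qquad\psi(x)=P(|w+x|\le z\sqrt v). \tag{A.8}$$
The function $\psi$ has its unique maximum at zero, where it equals the right side of (3). This proves (i).

Honesty at every level forces $P(\mathcal U)=1$, which proves (ii). In (iii) we have $\psi(0)=1-\alpha$, so honesty and (A.8) force both $P(\mathcal U)=1$ and $c=w$ almost surely. ∎

**Proof of Proposition 3.1.** Write $X=(X_J,W)$. Integrating out the targets shows that the posterior of $\theta$ is proportional to $\exp\{-\|QW(\theta_0-\theta)+Q\varepsilon\|^2/2\}\pi_n(d\theta)$. Given $X_J$, this is the posterior from a sample of size $n-J$, and it is independent of $(I-Q)W$.

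Let $d=X_J(X_J^\top X_J)^{-1}e_j$. With $\mathcal N$ an independent standard normal variable, a posterior draw can be written as
$$\beta_j-\beta_{0,j}=d^\top\varepsilon-d^\top W(\theta-\theta_0)+\|d\|\,\mathcal N.$$
Here $n\|d\|^2=n/\|Q_jx_j\|^2\to1/(1-\kappa)$. Given $(X_J,\theta)$, the middle term is $N(0,\|d\|^2\|\theta-\theta_0\|^2)$, so it is $o_P(n^{-1/2})$. Both claims follow, with $\hat\beta_{n,j}=\beta_{0,j}+d^\top\varepsilon+o_P(n^{-1/2})$. ∎

For the remaining two proofs we drop the subscript $n$ from $\delta_n$ and $\lambda_n$, and set
$$y=\|Y\|,\quad\rho=Y^\top r/y,\quad\bar\rho=\langle\rho\rangle,\quad\mathbb B=\{\|\beta\|^2\le p\delta^2\},\quad\eta=\sqrt{n/p}+\delta.$$
Thus $\lambda=\sqrt n\delta\eta$. A superscript $\mathbb B$ denotes conditioning the posterior on $\mathbb B$. Let $Z^{j,t}$ be $Z$ with $x_j$ replaced by $x_j+tY$. This replacement changes $H$ by
$$ty\beta_j\rho-\tau(ty\beta_j)^2/2. \tag{A.9}$$

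**Proof of Theorem 3.2.** Consider the path $Z^{j,t/\sqrt n}$ for $t$ between $0$ and $h$. By (A.9), the derivative of $\Pi^{\mathbb B}$ along the path has total variation norm at most $(y/\sqrt n)\{\mathrm{Var}^{\mathbb B}(\rho\beta_j)\}^{1/2}$, evaluated at the current data.

Given $Y$ with $y^2\le2n$, the law of the current data has a density with respect to that of $Z$ whose second moment is at most $e^{2h^2}$. The Cauchy–Schwarz inequality and Lemma B.4(i) give
$$E\big[\|\Pi^{\mathbb B}(\cdot\mid Z^{j,h/\sqrt n})-\Pi^{\mathbb B}(\cdot\mid Z)\|_{TV};\ y^2\le2n\big]\le\sqrt{2\bar\tau}\,|h|e^{h^2}\eta\to0.$$
By Assumption 3.2(i) and contiguity, the conditioning on $\mathbb B$ can be removed from both posteriors. By Lemma B.4(iv), altering $Z^{j,h/\sqrt n}$ on an event of vanishing probability gives it the law $P_{he_j/\sqrt n}$. This proves the first claim.

For the second, take $h=5K,10K,\dots,5DK$. With probability tending to one, $\mathcal S_{n,j}(Z)$ and $\mathcal S_{n,j}(Z^{(j)})$ intersect and have diameters at most $K/\sqrt n$. If the latter set contains $h/\sqrt n$, then $\sqrt n\,\mathcal S_{n,j}(Z)\subset[h-2K,h+2K]$. These $D$ events are disjoint, so the worst-case coverage is at most $1/D+o(1)$. Let $D\to\infty$. ∎

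**Proof of Theorem 3.3.** The rate condition implies $\lambda\to0$, and hence $n\delta^4\to0$. By Lemma B.4(iv), we may use $Z^{j,t}$ in place of a sample from $P_{te_j}$, uniformly in $j$ and $|t|\le3\delta$.

*Step 1: insensitivity.* Let $R\to\infty$ and $0<t\le3\delta$ satisfy $\sqrt n\delta tR\to0$. We claim that, uniformly in $j$,
$$1\{|\bar\rho|<R\}\,\|\Pi(\cdot\mid Z^{j,t})-\Pi(\cdot\mid Z)\|_{TV}=o_P(1). \tag{A.10}$$
By Assumption 3.2(ii), both posteriors give mass $1-o_P(1)$ to $\{|\beta_j|\le4\delta\}$. On that set, and when $y\le2\sqrt n$, (A.9) is at most $\epsilon|\rho|+\bar\tau\epsilon^2$ in absolute value, where $\epsilon=8\sqrt n\delta t$. Since $\epsilon R\to0$, Lemma B.4(iii) and Jensen's inequality give $\langle e^{\epsilon|\rho|}\rangle=1+o_P(1)$ on $\{|\bar\rho|<R\}$. The claim follows.

*Step 2: choice of scale.* Put $G=\{(\sqrt n\delta)^{1/k}/\lambda\}^{1/2}$ and $m=(G\lambda)^{-1/2}$, both of which diverge. Define
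$$t_i=\delta G^{-i}\quad(0\le i\le k),\qquad R_i=m\eta/t_{i+1}\quad(0\le i<k),\qquad R_k=\infty.$$
Then $R_0\to\infty$, $\sqrt nt_k\to0$, and $\sqrt n\delta t_iR_i=mG\lambda\to0$ for $i<k$.

At $t=3\delta$, Assumption 3.2(ii) makes the distance in (A.10) tend to one. Therefore $P(|\bar\rho|<R_0)\to0$. Passing to a subsequence, there is $i\in\{1,\dots,k\}$ such that
$$\mathcal E=\{R_{i-1}\le|\bar\rho|<R_i\}$$
has probability at least $1/k-o(1)$.

*Step 3: overconfidence.* Call $t$ *straddled* if $\Pi(\beta_j\le t\mid Z)$ and $\Pi(\beta_j\ge t\mid Z)$ are both at least $\alpha/4$. Fix $D$, and consider the values $2t_i,4t_i,\dots,2^Dt_i$, which are eventually below $\delta$.

By Lemma B.4(i) and Assumption 3.2(i), $\rho\beta_j-\rho'\beta_j'=O_P(\eta)$. By Lemma B.4(ii), the ratios $\rho/\bar\rho$ and $\rho'/\bar\rho$ lie in $[0.9,1.1]$ on $\mathcal E$, outside an event of vanishing probability.

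Suppose two of the $D$ values are straddled, and let $t$ be the smaller. With posterior probability at least $\alpha^2/16$, we then have $\beta_j\le t$ and $\beta_j'\ge2t$. Together with the bounds on the ratios, this gives on $\mathcal E$
$$|\rho\beta_j-\rho'\beta_j'|\ge0.7\,t_iR_{i-1}=0.7\,m\eta.$$
As $m\to\infty$, the probability that $\mathcal E$ holds and two values are straddled tends to zero. Averaging, we find a fixed $j$ and one of the values $t$ with
$$P_0(\mathcal E,\ t\text{ is not straddled})\ge(1-1/D)/k-o(1).$$

Coverage of $t$ requires posterior mass at least $\alpha/2$ on each side of $t$. If $i<k$, (A.10) transfers the last bound to non-coverage under $P_{te_j}$. If $i=k$, it transfers because $\|P_{te_j}-P_0\|_{TV}\to0$. Let $D\to\infty$. ∎

## Appendix B: Technical Lemmas and Proofs

**Lemma B.1.** *Let $\Pi_t\propto e^{H_t}\mu$ be normalizable for almost every $t\in[0,1]$. Suppose $H_t(\omega)$ is twice continuously differentiable in $t$, with $|\dot H_t|+|\ddot H_t|\le RN(\omega)$, where $1\le N<\infty$. Then, for a universal constant $C$,*
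$$\int_0^1\Big\langle\frac{(\dot H_t(\omega)-\dot H_t(\omega'))^2}{(N\vee N')^{3/2}}\Big\rangle_tdt\le CR.$$

*Proof.* For each $k\ge1$ such that $S_k=\{N\le2^k\}$ has positive measure, let $F(t)=\log\int_{S_k}e^{H_t}d\mu$. Then $|\dot F|\le R2^k$ and
$$\ddot F=\mathrm{Var}_t(\dot H_t\mid S_k)+\langle\ddot H_t\mid S_k\rangle_t.$$
Hence $\int_0^1\mathrm{Var}_t(\dot H_t\mid S_k)\,dt\le3R2^k$, and so
$$\int_0^1\big\langle(\dot H_t(\omega)-\dot H_t(\omega'))^2\,1\{N\vee N'\le2^k\}\big\rangle_tdt\le6R2^k.$$
Multiply by $2^{-3(k-1)/2}$ and sum over $k$. ∎

**Lemma B.2.** *Under Assumption 3.1 with $0<\kappa<1$:*

*(i) $L$ and $s$ are $O_P(1)$, and hence so are $A$ and $B$.*

*(ii) $A-a_n$ and $B-b_n$ are $o_P(1)$.*

*(iii) There are events $\mathcal F_n$, not involving $j$ and with probability tending to one, such that $\limsup_nE[n^{-1}\|r-r'\|^2;\ \mathcal F_n,\ |a_n|\le K]<\infty$ for every $K$.*

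*Proof.* (i) Let $\xi\sim N(0,I_n)$ be independent of everything else, and put $\bar L=1+L\vee L'$.

First replace $Y$ by $Y\cos t+\xi\sin t$. This rotation of $(Y,\xi)$ preserves their law, the event $\{\|Y\|^2+\|\xi\|^2\le4n\}$, and
$$N=1+\tau\{(Y^\top X\beta)^2+(\xi^\top X\beta)^2\}^{1/2}/n.$$
On that event, $|\dot H_t|+|\ddot H_t|\le CnN$. Also $\dot H_0=-\xi^\top r$. By invariance, the expected integrand in Lemma B.1 does not depend on $t$. Therefore
$$E\big[\{\xi^\top(r-r')\}^2(N\vee N')^{-3/2};\ \|Y\|^2+\|\xi\|^2\le4n\big]\le Cn. \tag{B.1}$$
On the same event, $N\vee N'\le C\bar L$. Given the data and the draws, $\xi^\top(r-r')$ is $N(0,\|r-r'\|^2)$. It follows that
$$\|r-r'\|/\sqrt n=O_P(\bar L^{3/4}). \tag{B.2}$$

Next rotate $(x_j,\xi)$ instead. The vector $\tilde r=r+\tau\beta_jx_j$ does not involve $x_j$, so the following quantity is invariant:
$$\tilde N=1+u^2+|\beta_j|\{(x_j^\top\tilde r)^2+(\xi^\top\tilde r)^2\}^{1/2}.$$
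On $\{\|x_j\|^2+\|\xi\|^2\le4n\}$ we have $|\dot H_t|+|\ddot H_t|\le C\tilde N$, and $\dot H_0=\beta_j\xi^\top r$.

On $\mathcal G_n$, the average of $s^2$ over $j$ is at most $9nL^2/J$, so $s=O_P(L)$. Since $u=O_P(1)$, we get $\tilde N=O_P(1+L)$. The argument leading to (B.2) now gives
$$\|ur-u'r'\|/\sqrt n=O_P(\bar L^{3/4}). \tag{B.3}$$
By (B.2) and (B.3),
$$|u-u'|\,(L\vee L')\le\frac{\|ur-u'r'\|+(|u|\vee|u'|)\|r-r'\|}{\sqrt n}=O_P(\bar L^{3/4}).$$
Assumption 3.1 gives $u-u'\Rightarrow N(0,2v)$, so $1/|u-u'|=O_P(1)$. Thus $\bar L=O_P(\bar L^{3/4})$, which means $\bar L=O_P(1)$.

(ii) Let $\zeta$ be $Y$ or $QY$, and put $Y_t=Y+t\zeta/\sqrt n$, with corresponding residual $r_t$. Then $\dot H_t=-\zeta^\top r_t/\sqrt n$. On $\{\|Y\|^2\le2n\}$, Lemma B.1 applies with $N=1+L$ and $R=C\sqrt n$. So for some deterministic $t_n\in[0,1]$, draws from the posterior given $(X,Y_{t_n})$ satisfy
$$\zeta^\top(r_{t_n}-r_{t_n}')/n=O_P(n^{-1/4}\bar L^{3/4}).$$

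Given $X$, the perturbation multiplies at most $n$ independent standard normal coordinates by $1+t_n/\sqrt n$. The law of $(X,Y_{t_n})$ and $P_0$ are therefore mutually contiguous. The perturbation changes $L$ by $O_P(n^{-1/2})$, so $\bar L$ remains tight by (i).

Consequently $A-A'$ (for $\zeta=Y$) and $B-B'$ (for $\zeta=QY$) vanish in probability under the perturbed law, and hence under $P_0$. The symmetrization inequality for medians completes the proof.

(iii) Take
$$\mathcal F_n=\{\|Y\|^2\le2n,\ L\vee L'\le n^{1/4},\ |A-a_n|\vee|A'-a_n|\le1\}.$$
On $\mathcal F_n\cap\{|a_n|\le K\}$, both draws satisfy $\tau|Y^\top X\beta|\le(2\bar\tau+K+1)n$ and $\tau\|X\beta\|\le Cn^{3/4}$.

Given the data and the draws, consider the event that $\|\xi\|^2\le2n$ and that $\tau|\xi^\top X\beta|\le n$ for both draws. Its probability tends to one uniformly, and $N\vee N'\le C_K$ on it. By the Cauchy–Schwarz inequality, this event eventually carries at least half of the conditional second moment $\|r-r'\|^2$ of $\xi^\top(r-r')$. Now apply (B.1). ∎

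**Lemma B.3.** *Along the subsequence in Step 1 of the proof of Theorem 3.1, (A.2) and (A.3) hold, and almost surely $M(e^{hs})<\infty$ for all $h$. Under $P_{he_j/\sqrt n}$, with $j$ uniform, $M_n\Rightarrow\mathsf D_hM$.*

*Proof.* Consider the following three transformations of the data. A star marks quantities computed from the transformed data.

| Transformation | Limiting likelihood ratio | $H^*-H$ | $s^*-s$ |
|---|---|---|---|
| $Y^*=Y+hx_j/\sqrt n$ | $e^{hg-h^2/2}$ | $-hs-\tau h^2/2$ | $\tau h$ |
| $x_j^*=x_j+hY/\sqrt n$ | $e^{hg-h^2/2}$ | $hAu$ | $hA$ |
| $x_j^*=x_j+hQ_jY/\sqrt n$ | $e^{h\gamma-h^2(1-\kappa)/2}$ | $hBu$ | $hB$ |

The first transformation produces a sample from $P_{he_j/\sqrt n}$. Each is a conditional Gaussian shift, and the density of the law of $(Z^*,j)$ relative to that of $(Z,j)$ has the stated limit. These limits are positive with mean one. Hence the laws are mutually contiguous, and by Le Cam's third lemma the limit law of the starred statistics is given by the left sides of (A.2) and (A.3). It remains to identify this limit with the right sides.

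The last two columns follow by expanding the square. They hold up to $o_P(1)$, uniformly on each set $\mathcal K=\{|u|,|s|,L\le K\}$. In the third row we use $\|Q_jY-QY\|^2\sim\chi_1^2$.

Also uniformly on $\mathcal K$, the quantities $L$, $A$ and $B$ change by $o_P(1)$. For $B$, note that $Q_j$ is unchanged and that $\|Q^*Y^*-Q_jY^*\|=O_P(1)$ by contiguity. In the third row, $\gamma^*=\gamma+h(1-\kappa)+o_P(1)$.

By contiguity, $(u,s^*,L^*)$ is tight under $\Pi^*=\Pi(\cdot\mid Z^*)$. Applying the same expansions to the inverse transformation, with $-h$ in place of $h$, shows that $(u,s,L)$ is tight under $\Pi^*$ as well.

Since $H^*-H$ is $O_P(1)$ uniformly on each $\mathcal K$, so is $d\Pi^*/d\Pi$. Lemma B.2(ii) therefore also holds for draws from $\Pi^*$. In particular, $a_n^*-a_n$ and $b_n^*-b_n$ are $o_P(1)$.

Let $\tilde M_n$ be the law of $(u,s,L,\tau)$ under $\Pi^*$. Pass to a further subsequence along which it converges, jointly with the other quantities, to a probability measure $\tilde M$. For continuous compactly supported $f_1,f_2$, Bayes' rule gives
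$$\tilde M_n(f_1)\,\langle f_2e^{H^*-H}\rangle=\tilde M_n(f_2)\,\langle f_1e^{H^*-H}\rangle.$$
In the limit,
$$\tilde M(f_1)\,M(f_2e^\ell)=\tilde M(f_2)\,M(f_1e^\ell),$$
where $\ell$ is $-hs-\tau h^2/2$, $hau$ or $hbu$, respectively.

Using a countable dense family of test functions, we conclude that $M(e^\ell)<\infty$ and $\tilde M=e^\ell M/M(e^\ell)$ almost surely. Shifting $s$ as in the last column gives $\mathsf D_hM$, $\mathsf E_{ha}M$ and $\mathsf E_{hb}M$. The exponential moments follow from the first row with integer $h$. ∎

**Lemma B.4.** *For any prior, the following hold under $P_0$.*

*(i) If $\mu_n(\mathbb B)>0$, then $\sum_{j\le p}E\,\mathrm{Var}^{\mathbb B}(\rho\beta_j)\le\bar\tau(n/4+p\delta^2)\le\bar\tau p\eta^2$.*

*(ii) The posterior variance of $\rho$ is $O_P((1+|\bar\rho|)^{3/2})$.*

*(iii) If $R\to\infty$, then $P\big(|\bar\rho|<R,\ \langle e^{|\rho|/R}\rangle>2e^{3+\bar\tau}\big)\to0$.*

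*(iv) The Kullback–Leibler divergence between the law of $Z^{j,t}$ and $P_{te_j}$ is $nt^4/2$.*

*Proof.* (i) Put $V=X^\top Y/y$ and $X^\perp=X-YV^\top/y$. Then $V\sim N(0,I_p)$ is independent of $(Y,X^\perp)$, and
$$\|Y-X\beta\|^2=(y-V^\top\beta)^2+\|X^\perp\beta\|^2,\qquad\rho=\tau(y-V^\top\beta).$$
Let $F(V)$ be the log-normalizer of (2) restricted to $\mathbb B$. It is smooth, its first two derivatives grow polynomially, and
$$\nabla F=\langle\rho\beta\rangle^{\mathbb B},\qquad\Delta F=\sum_j\mathrm{Var}^{\mathbb B}(\rho\beta_j)-\langle\tau\|\beta\|^2\rangle^{\mathbb B}.$$
Gaussian integration by parts in $V$ gives
$$E_V\Delta F=E_V\langle\tau(y-V^\top\beta)V^\top\beta\rangle^{\mathbb B}\le\bar\tau y^2/4.$$
Since $Ey^2=n$, the claim follows.

(ii) The variable $y$ is independent of $(X,Y/y)$, its density is bounded uniformly in $n$, and $y-\sqrt n=O_P(1)$. Hold $(X,Y/y)$ fixed, and let $\mathcal Z(y)$ be the normalizer of (2).

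The function $\log\mathcal Z(y)+\bar\tau y^2/2$ is convex and almost everywhere finite on $(0,\infty)$. Hence $\mathcal Z$ is finite there, and it is smooth by dominated convergence, with
$$\partial_y\log\mathcal Z=-\bar\rho,\qquad\partial_y\bar\rho=\langle\tau\rangle-\mathrm{Var}(\rho).$$
For any interval $I\subset(0,\infty)$, it follows that
$$\int_I\mathrm{Var}(\rho)(1+|\bar\rho|)^{-3/2}dy\le\bar\tau|I|+4.$$
Markov's inequality gives the claim.

(iii) The function $\bar\rho(y)-\bar\tau(y-\sqrt n)$ is nonincreasing, so the set where its absolute value is at most $2R$ is an interval. On $\{|\bar\rho|<R\}$, outside an event of vanishing probability, $y$ lies in that interval at distance more than $1/R$ from its endpoints, and $|\bar\rho|\le3R$ throughout $[y-1/R,\,y+1/R]$. Therefore
$$\langle e^{\pm\rho/R-\tau/(2R^2)}\rangle=\mathcal Z(y\mp1/R)/\mathcal Z(y)\le e^3.$$
Adding the two bounds gives the claim.

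(iv) Only the pair $(x_j,Y)$ matters. Its rows are centered Gaussian, with covariance matrices
$$\begin{pmatrix}1+t^2&t\\t&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&t\\t&1+t^2\end{pmatrix}$$
under the two laws. Both have determinant one, and the trace of one times the inverse of the other is $2+t^4$. The divergence is thus $t^4/2$ per row. ∎
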